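# Optimal Multiple Stopping with Unlimited Rights: What Is the Choice of Dates Worth?

Claude

*Autonomous unpublished manuscript*

We compare a swing option with unlimited rights and refraction time $\delta$ to the strip of European options maturing at $0,\delta,2\delta,\dots$. Suppose that the discounted gain from exercise is an integrable Itô semimartingale, regular and nondegenerate at zero, and that European prices are absolutely continuous in maturity. As $\delta\downarrow0$, the price difference then converges to one eighth of the expected local time at zero, plus one half of the expected total overshoot of the jumps into the money. For fixed $\delta$, we solve the problem in closed form for every Lévy process and a class of payoffs that includes puts and, under a moment condition, calls. For these options, the product of the swing and Bermudan thresholds equals the product of the strike and the American threshold.

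*Key words:* optimal multiple stopping; swing options; local time; Wiener–Hopf factorization

*MSC subject classification:* Primary: 60G40; secondary: 60J55, 60G51

## 1. Introduction.

This paper concerns the multiple-stopping problem of Carmona and Dayanik [5], in which the holder of $n$ rights must wait at least $\delta$ between two exercises. When $n$ is large, the waiting time is the only constraint that matters. An obvious policy is then to inspect the underlyer at the dates $0,\delta,2\delta,\dots$ and to exercise whenever the option is in the money. This policy replicates a strip of European options, and such strips are the customary lower bounds for swing contracts; see Jaillet et al. [13]. The holder of the swing option can also choose the dates. We ask how much this freedom is worth, and how it should be used.

Let $Y_t$ be the discounted gain from exercise at time $t$, for example $e^{-\beta t}(X_t-K)$. Under conditions A.1–A.3 below, and if $\mathbb E Y_t^+$ is absolutely continuous in $t$, we prove that
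$$
\lim_{\delta\downarrow0}\,(\text{swing price}-\text{strip price})=\frac18\,\mathbb E L_\infty+\frac12\,\mathbb E\sum_{t>0}1_{\{Y_{t-}\le0\}}Y_t^+ ,
$$
where $L$ is the local time of $Y$ at zero. Both prices are of order $1/\delta$. No Markov property is needed, so the same constants apply to mean-reverting, multifactor, and stochastic volatility models that satisfy the conditions. The limit is approached by exercising only when $Y_t\ge c\,s_t\sqrt\delta$. Here $s$ is a step approximation of the volatility of $Y$, and $c=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots$.

Our second result is exact for every $\delta$. In an exponential Lévy model, the thresholds of the put with $n$ rights converge to
$$
\text{strike}\times\frac{\text{perpetual American threshold}}{\text{perpetual Bermudan threshold with spacing }\delta}.
$$
This threshold is optimal with unlimited rights, and the price is explicit. The same holds for the call when the expected discounted price of the underlyer decays.

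For finitely many rights, Carmona and Touzi [6] treat the put under geometric Brownian motion, and Carmona and Dayanik [5] treat linear diffusions. Leung et al. [14] and Long and Zhang [15] prove that thresholds are optimal and monotone in $n$ for Lévy models. These thresholds are determined recursively. The closest work on unlimited rights is by Christensen and Lempa [8]. For exponentially distributed refraction times, they reduce the problem to ordinary stopping through the resolvent equation. They remark that an explicit solution seems out of reach for other refraction laws. We deal with the deterministic refraction time of the original model.

The constant $c$ is familiar from the continuity corrections of Chernoff [7], Siegmund [18], and Broadie et al. [4]. Dupuis and Wang [10] study the cost of restricting one exercise to a grid, and Jacod [12] obtains local times as limits of sums over a grid. In our problem the dates are controlled, so we need a bound that is valid for all strategies and sharp at order one. We obtain it by constructing, from the Gaussian random walk, a price for the time that an exercise blocks. The expansion remains valid for finite $n$ if $n\delta\to\infty$ fast enough. We do not treat bounded $n\delta$, which leads to volume-constrained problems such as that of Bender and Dokuchaev [1].

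In §2 we state the assumptions and collect the tools. We prove the expansion in §3 and solve the Lévy case in §4. We specialize the expansion to linear diffusions in §5, and return to the four examples of [5] in §6.

## 2. Local times and ladder heights: A short review.

On a filtered probability space satisfying the usual conditions, let
$$Y_t=Y_0+\int_0^tb_u\,du+M_t,\qquad t\ge0,$$
where $Y_0$ is constant and $b$ is progressively measurable. We assume the following.

**A.1.** $M$ is a càdlàg martingale with $M_0=0$ and $\mathbb E\sup_t|M_t|<\infty$, and $\mathbb E\int_0^\infty(Y_t^++|b_t|)\,dt<\infty$.

**A.2.** $\langle M^c\rangle_t=\int_0^t\sigma_u^2\,du$ for an adapted càdlàg process $\sigma\ge0$, and the jump measure of $Y$ has a compensator of the form $F_t(dz)\,dt$.

By A.1, $Y_t$ converges a.s. and in $L^1$ to a limit $Y_\infty$, and $Y_\infty^+=0$. The local times $L^a$ of $Y$ are continuous in $t$ and satisfy
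$$
(Y_t-a)^+=(Y_0-a)^++\int_0^t1_{\{Y_{u-}>a\}}\,dY_u+\tfrac12L_t^a+J_t^a, \tag{1}
$$
$$
\int_0^tk(Y_u)\,\sigma_u^2\,du=\int k(a)L_t^a\,da\qquad(k\ge0\text{ Borel}). \tag{2}
$$
Here $J_t^a=\sum_{u\le t}\Delta J_u^a$, with
$$\Delta J_u^a=1_{\{Y_{u-}>a\}}(Y_u-a)^-+1_{\{Y_{u-}\le a\}}(Y_u-a)^+;$$
see Protter [17, §IV.7]. Write $L=L^0$ and $J=J^0$. Our last assumption concerns the level zero.

**A.3.** (i) The set $\{t:Y_t=0\}$ is a.s. Lebesgue null. (ii) $\int_0^\infty1_{\{\sigma_t=0\}}\,dL_t=0$ a.s. (iii) The function $a\mapsto\mathbb EL^a_\infty$ is continuous at $0$.

**Lemma 2.1.** *Under A.1–A.3, $\sup_a\mathbb E(L^a_\infty+J^a_\infty)<\infty$, and for every stopping time $T\le\infty$,*
$$\mathbb E\sum_t|\Delta J_t^a-\Delta J_t|\to0\quad\text{and}\quad\mathbb E|L_T^a-L_T|\to0\qquad\text{as }a\to0.$$
*If $\mathbb E\sum_t|\Delta Y_t|<\infty$, then A.3(iii) follows from A.1, A.2, and A.3(i).*

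*Proof.* By Davis's inequality, integrals of bounded predictable processes against $M$ are uniformly integrable martingales. Hence (1) gives
$$\mathbb E(\tfrac12L^a_\infty+J^a_\infty)\le\mathbb E|Y_\infty-Y_0|+\mathbb E\int_0^\infty|b_t|\,dt.$$
By A.2 and A.3(i), almost surely $Y_{t-}\ne0$ at every jump time and $\int1_{\{Y_{t-}=0\}}\,d[M]_t=0$. Therefore $\Delta J_t^a\to\Delta J_t$ for all $t$. Davis's inequality and dominated convergence in (1) also give
$$\tfrac12L_T^a+J_T^a\to\tfrac12L_T+J_T\quad\text{in }L^1.$$
Thus A.3(iii) is equivalent to $\mathbb EJ^a_\infty\to\mathbb EJ_\infty$. The first limit now follows from Scheffé's lemma, and the second by subtraction. The last assertion follows from $0\le\Delta J_t^a\le|\Delta Y_t|$. □

Let $j_t\,dt$ be the compensator of $J$, and define
$$
A=\mathbb E\int_0^\infty Y_t^+\,dt,\qquad J^\uparrow=\sum_{t>0}1_{\{Y_{t-}\le0\}}Y_t^+,\qquad\gamma_t=1_{\{Y_t>0\}}b_t+j_t .
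$$
Then $\mathbb E\int_0^\infty|\gamma_t|\,dt<\infty$ and $\mathbb E\int_0^\infty1_{\{Y_t\le0\}}\gamma_t\,dt=\mathbb EJ^\uparrow$. Taking expectations in (1) with $a=0$ and $t=\infty$, we get
$$
-\mathbb E\int_0^\infty1_{\{Y_t>0\}}\gamma_t\,dt=Y_0^++\tfrac12\mathbb EL_\infty+\mathbb EJ^\uparrow. \tag{3}
$$

Next, let $H$ be the first ascending ladder height of the standard Gaussian random walk. It has a density, and $\mathbb P(H>y)\le e^{-y^2/2}$. Indeed, a standard normal $\xi$ satisfies $\mathbb P(\xi>x+y)\le e^{-y^2/2}\,\mathbb P(\xi>x)$ for $x,y\ge0$.

Let $U$ be the renewal measure of $H$, including the atom at $0$. Let $D$ have density $\mathbb P(H>y)/\mathbb EH$ on $(0,\infty)$. We use four classical facts.

**L.1.** $1-e^{-\xi^2/2}=|1-\mathbb Ee^{i\xi H}|^2$ for real $\xi$ (Feller [11, Chapter XVIII]).

**L.2.** The convolution of $U$ with the law of $D$ is Lebesgue measure on $(0,\infty)$ divided by $\mathbb EH$ ([11, Chapter XI]).

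**L.3.** For some $\kappa>0$, $\mathbb EH\cdot U[0,y]=y+\mathbb ED+O(e^{-\kappa y})$ as $y\to\infty$ (Stone [19]).

**L.4.** $c:=\mathbb ED=-\zeta(1/2)/\sqrt{2\pi}$ (Chernoff [7], Siegmund [18]).

## 3. Unlimited rights and short refraction times.

Throughout this section, A.1–A.3 are in force and $C$ denotes absolute constants. A *strategy* is a sequence of stopping times with values in $[0,\infty]$ and $\tau_{i+1}\ge\tau_i+\delta$. Define
$$
Z_n^\delta=\sup\ \mathbb E\sum_{i=1}^nY_{\tau_i}^+,\qquad 1\le n\le\infty,\qquad Z_0^\delta=0 .
$$
For finite $n$, this is the value $Z_n(0)$ of [5] for the reward process $Y^+$.

For a stopping time $\tau$, the reward $Y_\tau^+$ is at most the $\mathcal F_\tau$-conditional expectation of $\int_\tau^{\tau+\delta}(Y_t^+/\delta+|b_t|)\,dt$. Since $\tau_{n+1}\ge n\delta$, it follows that $Z_\infty^\delta$ is finite and
$$
0\le Z_\infty^\delta-Z_n^\delta\le\mathbb E\int_{n\delta}^\infty\big(Y_t^+/\delta+|b_t|\big)\,dt. \tag{4}
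$$

We first consider a standard Brownian motion $B$ and $\delta=1$. We look for a rent $m(y)\ge0$ per unit of time such that the expected rent over a refraction period always covers the reward. Let $P_tk(y)=\mathbb Ek(y+B_t)$, and set
$$
m(y)=\mathbb EH\cdot U[0,y-c]\,1_{\{y\ge c\}},\qquad q(y)=m(y)-y^+,\qquad\Phi(y,r)=\int_0^rP_tm(y)\,dt
$$
for $0\le r\le1$. The function $m$ is right continuous and vanishes below $c$.

**Lemma 3.1.** *We have $\Phi(y,1)\ge y^+$, with equality for $y\ge c$. Moreover, $|q(y)|\le Ce^{-\kappa|y|}$ and $\int q(y)\,dy=-1/8$.*

*Proof.* Since $\mathbb Ee^{i\xi D}=(\mathbb Ee^{i\xi H}-1)/(i\xi\,\mathbb EH)$, L.1 gives
$$|\mathbb Ee^{i\xi D}|^2=\frac{1-e^{-\xi^2/2}}{\xi^2(\mathbb EH)^2}.$$
Letting $\xi\to0$ shows that $(\mathbb EH)^2=1/2$, so the right-hand side equals $\int_0^1e^{-t\xi^2/2}dt$. Thus, if $D'$ is an independent copy of $D$, then $D'-D$ has the law of $B$ at an independent uniform time in $[0,1]$. In particular, $\operatorname{Var}D=1/4$.

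By L.2, $\mathbb Em(y-D)=(y-c)^+$. Consequently,
$$\Phi(y,1)=\mathbb Em(y+D'-D)=\mathbb E(y+D'-c)^+\ge y^+$$
by Jensen's inequality. Equality holds for $y\ge c$ because $D'>0$. The bound on $q$ follows from L.3. Finally,
$$\int q(y)\,dy=\int\mathbb Eq(y-D)\,dy=\int\big[(y-c)^+-\mathbb E(y-D)^+\big]dy=-\tfrac12\operatorname{Var}D=-\tfrac18.\qquad\square$$

**Lemma 3.2.** *The function $\Phi(\cdot,r)$ is $C^1$, and $\Phi_{yy}:=2(P_rm-m)$ is a right-continuous version of its second derivative. We have $\Phi_r=m+\frac12\Phi_{yy}$, $\int\Phi_{yy}(y,r)\,dy=r$, and*
$$
|\Phi(y,r)-ry^+|+|\Phi_y(y,r)-r1_{\{y>0\}}|+|\Phi_{yy}(y,r)|\le Ce^{-\kappa|y|}. \tag{5}
$$

*Proof.* The formulas for $\Phi_{yy}$ and $\Phi_r$ follow from the heat equation. Write
$$P_rm(y)-m(y)=\big[\mathbb E(y+B_r)^+-y^+\big]+\big[P_rq(y)-q(y)\big].$$
Both brackets are bounded by $Ce^{-\kappa|y|}$, uniformly in $r\le1$, and their integrals are $r/2$ and $0$. The same decomposition bounds $\Phi-ry^+=\int_0^r(P_tm(y)-y^+)\,dt$. In particular, $\Phi$ vanishes at $-\infty$, and hence so does $\Phi_y$. Integrating $\Phi_{yy}$ gives the remaining bound. □

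To transfer this construction to $Y$, we freeze its volatility. Let $0<\varepsilon<1$. We call an adapted process $s$ an *$\varepsilon$-approximation* of $\sigma$ if it has the following properties:

- It takes values in a finite nonrandom subset of $[0,\infty)$.
- For a constant $N$ and stopping times $0=T_0\le\dots\le T_N\le\infty$, it is constant on each $[T_k,T_{k+1})$ and vanishes on $[T_N,\infty)$.
- It satisfies
$$
|\sigma_t^2-s_t^2|\le\varepsilon\sigma_t^2\ \text{ whenever }s_t>0,\qquad\mathbb E\int_0^\infty1_{\{s_t=0\}}\,dL_t\le\varepsilon. \tag{6}
$$

Given $s$, we write $\eta_t=s_t\sqrt\delta$.

**Lemma 3.3.** *An $\varepsilon$-approximation exists. For every $\varepsilon$-approximation and every integrable Borel function $k$,*
$$
\lim_{\delta\downarrow0}\mathbb E\int_{\{s_t>0\}}\eta_t^{-1}k(Y_t/\eta_t)\,\sigma_t^2\,dt=\int k(a)\,da\cdot\mathbb E\int_0^\infty1_{\{s_t>0\}}\,dL_t. \tag{7}
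$$

*Proof.* For $\theta>0$, let $T_{l+1}=\inf\{t>T_l:|\sigma_t-\sigma_{T_l}|>\theta\}$ and $v_l=\theta\lfloor\sigma_{T_l}/\theta\rfloor$. Then $T_l\to\infty$ because $\sigma$ is càdlàg, and $|\sigma-v_l|\le2\theta$ on $[T_l,T_{l+1})$. Put $s=v_l$ on this interval if $l<N$ and $1/R\le v_l\le R$, and put $s=0$ otherwise.

If $\theta$ is small in terms of $R$ and $\varepsilon$, the first part of (6) holds, and
$$\{s_t=0\}\subset\{t\ge T_N\}\cup\{\sigma_t\notin[2/R,R/2]\}.$$
By A.3(ii) and $\mathbb EL_\infty<\infty$, we obtain the second part by choosing $R$, $\theta$, and $N$ in that order.

Now let $s$ be any $\varepsilon$-approximation. On the event that $s=v>0$ on $[T_l,T_{l+1})$, formula (2) shows that this interval contributes
$$\int k(a)\big(L_{T_{l+1}}^{av\sqrt\delta}-L_{T_l}^{av\sqrt\delta}\big)\,da$$
to the integral in (7). There are finitely many pairs $(l,v)$, so Lemma 2.1 and dominated convergence give (7). □

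For $\eta>0$, put $m^\eta(y)=\eta\,m(y/\eta)$ and $\Phi^\eta(y,r)=\eta\,\Phi(y/\eta,r)$. Put also
$$m^0(y)=y^+,\qquad\Phi^0(y,r)=ry^+,\qquad\Phi^0_y(y,r)=r1_{\{y>0\}}.$$
With a strategy we associate the predictable processes
$$
\chi_t=\sum_i1_{\{\tau_i<t\le\tau_i+\delta\}},\qquad r_t=\sum_i\frac{\tau_i+\delta-t}{\delta}\,1_{\{\tau_i<t\le\tau_i+\delta\}}.
$$
The first indicates that a refraction period is running, and the second is the fraction of it that remains.

**Proposition 3.1.** *Fix an $\varepsilon$-approximation $s$. For every strategy,*
$$
\begin{aligned}
&\mathbb E\sum_{\tau_i<\infty}\Phi^{\eta_{\tau_i}}(Y_{\tau_i},1)+\frac1\delta\,\mathbb E\int_0^\infty(1-\chi_t)\,m^{\eta_t}(Y_t)\,dt\\
&\qquad=\frac A\delta-\frac18\mathbb EL_\infty-\mathbb E\int_0^\infty r_t\gamma_t\,dt+\mathcal R,
\end{aligned}\tag{8}
$$
*where $\limsup_{\delta\downarrow0}\sup|\mathcal R|\le C(1+\mathbb EL_\infty)\,\varepsilon$, the supremum being over all strategies.*

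*Proof.* Cut each interval $(\tau_i,\tau_i+\delta]$ at the times $T_k$. On each piece, let $s$ and $\eta$ denote the constant values taken in its interior. Since $dr_t=-dt/\delta$ there, we claim that
$$
d\Phi^\eta(Y_t,r_t)=-\frac1\delta m^\eta(Y_t)\,dt+\Phi_y^\eta(Y_{t-},r_t)\,dM_t+r_t\big(1_{\{Y_t>0\}}b_t\,dt+dJ_t\big)+d\mathcal E_t, \tag{9}
$$
with $\mathcal E$ as follows. If $s=0$, then $d\mathcal E_t=\frac12r_t\,dL_t$. If $s>0$, then $d\mathcal E_t$ is the sum of

(a) $\big(\Phi_y^\eta(Y_t,r_t)-r_t1_{\{Y_t>0\}}\big)b_t\,dt$;

(b) $\frac12\Phi_{yy}^\eta(Y_t,r_t)(\sigma_t^2-s^2)\,dt$;

(c) jumps of size $\int\Phi_{yy}(a,r_t)\big(\Delta J_t^{a\eta}-\Delta J_t\big)\,da$.

For $s=0$, the claim is (1) together with the product rule. For $s>0$, it is Itô's formula combined with three identities: $\Phi_r^\eta=m^\eta+\frac12\eta^2\Phi^\eta_{yy}$, $\int\Phi_{yy}\,dy=r$, and Taylor's formula
$$
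\Phi^\eta(Y_t,r)-\Phi^\eta(Y_{t-},r)-\Phi_y^\eta(Y_{t-},r)\Delta Y_t=\int\Phi_{yy}(a,r)\,\Delta J_t^{a\eta}\,da .
$$
To justify Itô's formula, average $\Phi(y+u,r)$ and $m(y+u)$ against a smooth probability density in $u\in(0,1/l)$. The averaged $\Phi$ is $C^{2,1}$. Since $m$ and $\Phi_{yy}$ are right continuous in $y$, and $\Phi_y$ and $\Phi_{yy}$ are bounded, every term converges as $l\to\infty$. The sum over jumps is dominated by a multiple of $\sum(\Delta Y_t)^2$.

Integrate (9) over $(\tau_i,\tau_i+\delta]$, where $r$ falls from $1$ to $0$, and recall that $\Phi^\eta(\cdot,0)=0$. Let $\bar s$ be the largest possible value of $s$. By (5), each of the at most $N$ changes of $s$ alters $\Phi^\eta$ by at most $C\bar s\sqrt\delta$. Sum over $i$ and take expectations. The martingale term vanishes, and $dJ_t$ may be replaced by $j_t\,dt$. We obtain
$$
\mathbb E\sum_{\tau_i<\infty}\Phi^{\eta_{\tau_i}}(Y_{\tau_i},1)=\frac1\delta\mathbb E\int_0^\infty\chi_tm^{\eta_t}(Y_t)\,dt-\mathbb E\int_0^\infty r_t\gamma_t\,dt-\mathbb E\int\chi_t\,d\mathcal E_t+O(\sqrt\delta). \tag{10}
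$$
The passage from finite to infinite sums uses monotone convergence for the terms in $\Phi$ and $m$, and dominated convergence for the others.

The expected total variation of $\mathcal E$ is bounded independently of the strategy, as follows. The pieces with $s=0$ contribute at most $\varepsilon/2$, by (6). By (5), term (a) contributes at most
$$C\,\mathbb E\int_0^\infty e^{-\kappa|Y_t|/(\bar s\sqrt\delta)}|b_t|\,dt,$$
which tends to zero by A.3(i). By (5)–(7), term (b) contributes at most $C\varepsilon\,\mathbb EL_\infty+o(1)$. Term (c) contributes at most
$$C\sum_v\int e^{-\kappa|a|}\,\mathbb E\sum_t\big|\Delta J_t^{av\sqrt\delta}-\Delta J_t\big|\,da,$$
where $v$ runs over the positive values of $s$. This tends to zero by Lemma 2.1.

Finally,
$$
\frac1\delta\mathbb E\int_0^\infty m^{\eta_t}(Y_t)\,dt=\frac A\delta+\mathbb E\int_{\{s_t>0\}}\eta_t^{-1}q(Y_t/\eta_t)\,s_t^2\,dt .
$$
Use (6), apply (7) to $q$ and $|q|$, and recall that $\int q=-1/8$. The last term then differs from $-\frac18\mathbb EL_\infty$ by at most $C(1+\mathbb EL_\infty)\varepsilon+o(1)$. Together with (10), this proves (8). □

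**Lemma 3.4.** *Consider strategies indexed by $\delta\downarrow0$ that exercise only when $Y\ge0$. Suppose that $\mathbb E\int_0^T(1-\chi_t)Y_t^+\,dt\to0$ for every $T<\infty$. Then*
$$-\mathbb E\int_0^\infty r_t\gamma_t\,dt\to\tfrac12Y_0^++\tfrac14\mathbb EL_\infty+\tfrac12\mathbb EJ^\uparrow .$$

*Proof.* If $Y_{t-}<0$, there is no exercise in $[t-\delta,t)$ for small $\delta$, and so $\chi_t=0$. By the hypothesis and A.3(i), it follows that $\chi\to1_{\{Y>0\}}$ in measure on each $[0,T]\times\Omega$. Therefore
$$\mathbb E\int_0^\infty\chi_t\gamma_t\,dt\to\mathbb E\int_0^\infty1_{\{Y_t>0\}}\gamma_t\,dt.$$

The function $r-\chi/2$ is bounded by $1/2$ and integrates to zero over each refraction period. Its primitive is therefore bounded by $\delta/8$. Thus, pathwise, $\int(r-\chi/2)k\,dt\to0$ for every compactly supported step function $k$, and by density for every $k\in L^1(0,\infty)$. Take $k=\gamma$, use dominated convergence, and apply (3). □

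**Theorem 3.1.** *Under A.1–A.3, as $\delta\downarrow0$,*
$$
Z_\infty^\delta=\frac1\delta\,\mathbb E\int_0^\infty Y_t^+\,dt+\frac12Y_0^++\frac18\,\mathbb EL_\infty+\frac12\,\mathbb EJ^\uparrow+o(1). \tag{11}
$$
*If $s$ is an $\varepsilon$-approximation of $\sigma$, then the expected reward of the strategy*
$$
\tau_1=\inf\{t\ge0:Y_t\ge c\,s_t\sqrt\delta\},\qquad\tau_{i+1}=\inf\{t\ge\tau_i+\delta:Y_t\ge c\,s_t\sqrt\delta\} \tag{12}
$$
*is at least $Z_\infty^\delta-C(1+\mathbb EL_\infty)\varepsilon-o(1)$.*

*Proof.* Let $\Lambda=\frac12Y_0^++\frac18\mathbb EL_\infty+\frac12\mathbb EJ^\uparrow$, and let $\varepsilon'$ be the bound on $\limsup\sup|\mathcal R|$ in Proposition 3.1.

For the strategy (12), right continuity gives $Y_{\tau_i}\ge c\,\eta_{\tau_i}$ on $\{\tau_i<\infty\}$. By Lemma 3.1, the first term in (8) is exactly its expected reward. For almost every $t$ with $\chi_t=0$, we have $Y_t<c\,\eta_t$. Hence the second term in (8) vanishes, and Lemma 3.4 applies. The expected reward is therefore at least
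$$A/\delta+\Lambda-\varepsilon'-o(1). \tag{13}$$

For the opposite bound, choose for each $\delta$ a strategy whose expected reward is at least $Z_\infty^\delta-\delta$. After deleting the exercises with $Y\le0$ and renumbering, we may assume that it exercises only when $Y>0$. By Lemma 3.1, the first term in (8) is at least $Z_\infty^\delta-\delta$, and hence at least $A/\delta-O(1)$ by (13). The right-hand side of (8) is $A/\delta+O(1)$. It follows that
$$\mathbb E\int_0^\infty(1-\chi_t)\,m^{\eta_t}(Y_t)\,dt=O(\delta).$$
Since $m^\eta\ge0$ and $y^+\le m^\eta(y)+C\eta$, Lemma 3.4 applies to these strategies as well. Dropping the nonnegative second term in (8), we get
$$Z_\infty^\delta\le A/\delta+\Lambda+\varepsilon'+o(1).$$
Together with (13), this proves the assertion about (12). Letting $\varepsilon\downarrow0$ proves (11). □

**Corollary 3.1.** *If, in addition, $t\mapsto\mathbb EY_t^+$ is absolutely continuous, then*
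$$\lim_{\delta\downarrow0}\Big(Z_\infty^\delta-\sum_{k=0}^\infty\mathbb EY_{k\delta}^+\Big)=\frac18\,\mathbb EL_\infty+\frac12\,\mathbb EJ^\uparrow .$$

*Proof.* By (1), $p(t)=\mathbb EY_t^+$ has finite total variation, so $p'\in L^1$. Also $p(\infty)=0$. Let $r$ correspond to $\tau_i=(i-1)\delta$. Integration by parts gives
$$\sum_kp(k\delta)=A/\delta-\int_0^\infty r_tp'(t)\,dt.$$
As in Lemma 3.4, the integral converges to $\frac12\int_0^\infty p'\,dt=-\frac12Y_0^+$. Subtract from (11). □

**Remark 3.1.** By (4), the expansion and the corollary also hold for $Z_n^\delta$ whenever $n\delta\to\infty$ and $\mathbb E\int_{n\delta}^\infty Y_t^+dt=o(\delta)$. If $\mathbb EY_t^+=O(e^{-\beta t})$ with $\beta>0$, it suffices that $n\ge2\log(1/\delta)/(\beta\delta)$.

## 4. Lévy case.

Now fix $\delta>0$ and $\beta>0$, and put $\rho=e^{-\beta\delta}$. Let $X$ be any Lévy process with $X_0=0$. Conditions A.1–A.3 are not needed in this section. For an independent exponential time $\mathbf e$ with rate $\beta$, define
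$$
\overline X=\sup_{t\le\mathbf e}X_t,\qquad\overline X^\delta=\max_{0\le k\delta\le\mathbf e}X_{k\delta},\qquad\underline X^\delta=\min_{0\le k\delta\le\mathbf e}X_{k\delta}.
$$
Let $\nu=\inf\{k\ge1:X_{k\delta}>0\}$, and set
$$Pw(x)=\rho\,\mathbb Ew(x+X_\delta),\qquad Qw(x)=\mathbb E[\rho^\nu w(x+X_{\nu\delta});\nu<\infty],\qquad\alpha=Q1<1.$$

We recall the Wiener–Hopf factorization of the walk $(X_{k\delta})$ from [11, Chapters XII and XVIII]. The operator $w\mapsto\mathbb Ew(\cdot+\overline X^\delta)$ equals $(1-\alpha)\sum_{k\ge0}Q^k$. Its composition with $w\mapsto\mathbb Ew(\cdot+\underline X^\delta)$ equals $(1-\rho)\sum_{k\ge0}P^k$. Thus
$$
(I-Q)\,\mathbb Ew(\cdot+\overline X^\delta)=(1-\alpha)w,\qquad(I-P)\,\mathbb Ew(\cdot+\underline X^\delta)=\frac{1-\rho}{1-\alpha}(I-Q)w, \tag{14}
$$
whenever the integrals converge absolutely. Spitzer's identity reads
$$
\log\mathbb Ee^{\lambda\overline X^\delta}=\sum_{k\ge1}\frac{\rho^k}{k}\,\mathbb E\big(e^{\lambda X_{k\delta}^+}-1\big). \tag{15}
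$$

Following Surya [20] and Long and Zhang [15], we consider payoffs of the following form.

**B.** $h=g^+$ and $g(x)=\mathbb Ef(x+\overline X)$, where $f$ is continuous, strictly increasing, and takes both signs. Moreover, $e^{-\lambda x}f(x)$ is bounded above for some $\lambda\ge0$ with $\mathbb Ee^{\lambda X_1}<e^\beta$.

The last inequality implies $\mathbb Ee^{\lambda\overline X}<\infty$; see Mordecki [16]. For $n\le\infty$, let $V_n(x)$ be the value of $n$ rights on the reward $e^{-\beta t}h(x+X_t)$. By [5, Proposition 4.1], if $V_1$ is finite and $V_0=0$, then
$$
V_n(x)=\sup_\tau\mathbb E\big[e^{-\beta\tau}(h+PV_{n-1})(x+X_\tau);\tau<\infty\big],\qquad 1\le n<\infty. \tag{16}
$$

**Theorem 4.1.** *Assume B. Let $G(x)=\mathbb Ef(x+\overline X^\delta)$, and let $x_\infty$ be its unique zero. With unlimited rights, it is optimal to exercise whenever this is allowed and $x+X_t\ge x_\infty$. The value is*
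$$
V_\infty(x)=\frac1{1-\rho}\,\mathbb E\,G^+\big(x+\overline X+\underline X^\delta\big), \tag{17}
$$
*where $\overline X$ and $\underline X^\delta$ are taken independent. The problems with $n$ rights have nonincreasing optimal thresholds $x_n$, and $x_n\to x_\infty$.*

*Proof.* The function $G$ is continuous and strictly increasing. It has a zero because $G\ge f$ and $G(-\infty)=f(-\infty)<0$. Define
$$u(x)=(1-\rho)^{-1}\,\mathbb EG^+(x+\underline X^\delta).$$
This function is continuous and nondecreasing, vanishes on $(-\infty,x_\infty]$, and is bounded by a multiple of $e^{\lambda x}$. By (14),
$$
u-Pu-f=\frac{(I-Q)(G^+-G)}{1-\alpha}=\frac{G^--QG^-}{1-\alpha}.
$$
Since $G^-$ is nonincreasing, $0\le QG^-\le\alpha G^-$. The right-hand side is therefore positive below $x_\infty$ and zero on $[x_\infty,\infty)$. Hence $u=(f+Pu)^+$, and $x_\infty$ is the zero of the strictly increasing function $f+Pu$.

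We connect $u$ with the problems (16) by the averaging method of [9, 15, 20]. Let $w\ge0$ be nondecreasing, and put $W=\mathbb Ew(\cdot+\overline X)$. For every stopping time $\tau$, the strong Markov property gives
$$
\mathbb E\big[e^{-\beta\tau}W(x+X_\tau);\tau<\infty\big]=\mathbb E\Big[w\Big(x+\sup_{\tau\le t\le\mathbf e}X_t\Big);\tau\le\mathbf e\Big]\le W(x). \tag{18}
$$
Equality holds if $w$ vanishes on $(-\infty,a]$ and $\tau$ is the entrance time of $x+X$ into $[a,\infty)$.

Set $u_0=0$ and $u_n=(f+Pu_{n-1})^+$. By induction, $u_{n-1}\le u_n\le u$ and $u-u_n\le P^nu$. Condition B gives $P^nu\to0$. The continuous, strictly increasing functions $f+Pu_{n-1}$ thus increase to $f+Pu$, and their zeros $x_n$ decrease to $x_\infty$.

Let $W_n=\mathbb Eu_n(\cdot+\overline X)$. Then $W_n\ge g+PW_{n-1}$, with equality on $[x_n,\infty)$. Also $W_n\ge W_{n-1}\ge PW_{n-1}$ by (18). Therefore
$$W_n\ge h+PW_{n-1},\quad\text{with equality on }[x_n,\infty).$$
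By (16), (18), and induction, $V_n=W_n$ and the threshold $x_n$ is optimal. Monotone convergence gives $V_\infty=\lim V_n=\mathbb Eu(\cdot+\overline X)$, which is (17).

The same argument gives $V_\infty=h+PV_\infty$ on $[x_\infty,\infty)$. Let $(\tau_i)$ be the strategy in the statement. Iterating the equality in (18), we obtain
$$V_\infty(x)=\mathbb E\sum_{i=1}^ne^{-\beta\tau_i}h(x+X_{\tau_i})+\mathbb E\,e^{-\beta(\tau_n+\delta)}V_\infty(x+X_{\tau_n+\delta}),$$
where terms with infinite times are zero. Since $\tau_n+\delta\ge n\delta$, the identity in (18) bounds the last term by $P^nV_\infty(x)$. This tends to zero by B, so the strategy is optimal. □

**Corollary 4.1.** *Let the price of the underlyer be $S_t=S_0e^{X_t}$. Consider the put with strike $K>0$, or the call if $\mathbb Ee^{X_1}<e^\beta$. Let $S^{\rm Am}$ be the perpetual American threshold, and $S^{\rm Be}$ the perpetual Bermudan threshold for the dates $k\delta$. Then an optimal threshold with unlimited rights is*
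$$
S^{\rm Sw}=\frac{K\,S^{\rm Am}}{S^{\rm Be}}=S^{\rm Am}\exp\Big(\pm\sum_{k=1}^\infty\frac{\pi(k\delta)}k\Big). \tag{19}
$$
*For the put, the sign is $+$ and $\pi(t)=e^{-\beta t}\mathbb E(1-e^{X_t})^+$. For the call, the sign is $-$ and $\pi(t)=e^{-\beta t}\mathbb E(e^{X_t}-1)^+$.*

*Proof.* For the call, $S^{\rm Am}=K\,\mathbb Ee^{\overline X}$ and $S^{\rm Be}=K\,\mathbb Ee^{\overline X^\delta}$; see Darling et al. [9], Mordecki [16], and Boyarchenko and Levendorskiĭ [3]. Condition B holds with $\lambda=1$ and $f(x)=e^x/\mathbb Ee^{\overline X}-K$. Thus
$$G(x)=e^xS^{\rm Be}/S^{\rm Am}-K,$$
which gives the first equality. The second follows from (15).

For the put, work with $-X$ and the state $x=-\log S$. With maxima now referring to $-X$, the same references give $S^{\rm Am}=K\,\mathbb Ee^{-\overline X}$ and $S^{\rm Be}=K\,\mathbb Ee^{-\overline X^\delta}$. Take $\lambda=0$ and $f(x)=K-e^{-x}/\mathbb Ee^{-\overline X}$, and repeat the argument. □

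## 5. The premium for linear diffusions.

Let $dX_t=\mu(X_t)\,dt+\varsigma(X_t)\,dB_t$ be a regular diffusion on an open interval with natural boundaries. Assume that $\mu$ and $\varsigma>0$ are continuous, and let $\mathcal A$ be the generator. As in [5], let $\psi$ and $\varphi$ be the increasing and decreasing positive solutions of $\mathcal Au=\beta u$, where $\beta>0$.

For the reward $e^{-\beta t}h(X_t)$, denote the premium over the strip by
$$\Pi^\delta(x)=V_\infty(x)-\sum_{k\ge0}e^{-\beta k\delta}\,\mathbb E_xh(X_{k\delta}).$$
The next result requires no knowledge of the shape of the exercise regions.

**Proposition 5.1.** *Let $h=g^+$, where $g$ is $C^2$ and has finitely many zeros, all simple. Suppose that*
$$
\mathbb E_x\int_0^\infty\Big[e^{-\beta t}\big(|g|+|\mathcal Ag|\big)+e^{-2\beta t}(\varsigma g')^2\Big](X_t)\,dt<\infty. \tag{20}
$$
*Then*
$$
\lim_{\delta\downarrow0}\Pi^\delta(x)=\frac14\sum_{z:\,g(z)=0}|g'(z)|\,\frac{\psi(x\wedge z)\,\varphi(x\vee z)}{\psi'(z)\varphi(z)-\psi(z)\varphi'(z)}. \tag{21}
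$$

*Proof.* The process $Y_t=e^{-\beta t}g(X_t)$ is continuous and satisfies A.1 by (20). It satisfies A.2 with $\sigma_t=e^{-\beta t}|\varsigma g'|(X_t)$. This volatility is positive on $\{Y_t=0\}$, a set which carries $dL$ and has Lebesgue measure zero. By Lemma 2.1, A.3 holds.

Let $\ell^z$ be the semimartingale local time of $X$. Comparing (1) with the Itô–Tanaka formula for $e^{-\beta t}h(X_t)$ gives
$$dL_t=e^{-\beta t}\sum_{z:\,g(z)=0}|g'(z)|\,d\ell_t^z.$$
If $p_t(x,z)$ is the transition density, then
$$
\mathbb E_x\ell_t^z=\varsigma^2(z)\int_0^tp_u(x,z)\,du,\qquad\mathbb E_x\int_0^\infty e^{-\beta t}d\ell_t^z=\frac{2\,\psi(x\wedge z)\,\varphi(x\vee z)}{(\psi'\varphi-\psi\varphi')(z)};
$$
see Borodin and Salminen [2, Chapter II], where local time is normalized by the speed measure. The first formula and (1) show that $\mathbb E_xY_t^+$ is absolutely continuous. The second formula and Corollary 3.1 give (21). □

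## 6. Examples.

We take the four models of [5, §6] in turn.

### 6.1. Brownian motion.

Let $h(x)=x^+$ and $\theta=\sqrt{2\beta}$. Condition B holds with $f(x)=x-1/\theta$, so $x_\infty=1/\theta-\mathbb E\overline X^\delta$. Differentiating (15) at $\lambda=0$, we find that the thresholds of [5, §6.1] converge to
$$
x_\infty=\frac1{\sqrt{2\beta}}-\sqrt{\frac\delta{2\pi}}\,\sum_{k=1}^\infty\frac{e^{-\beta k\delta}}{\sqrt k}.
$$
The classical expansion $\sum_ke^{-kt}k^{-1/2}=\sqrt{\pi/t}+\zeta(1/2)+O(t)$ gives $x_\infty=c\sqrt\delta+O(\delta^{3/2})$, in agreement with (12). By (21),
$$\lim_{\delta\downarrow0}\Pi^\delta(x)=\frac{e^{-\theta|x|}}{8\theta}.$$

### 6.2. Geometric Brownian motion.

Let $dX_t=X_t(\beta\,dt+\sigma\,dB_t)$, $h(x)=(K-x)^+$, and $a=2\beta/\sigma^2$. By (19), the put thresholds of [5, 6] converge to
$$
x_\infty=\frac{aK}{1+a}\,\exp\sum_{k=1}^\infty\frac{\pi(k\delta)}k,
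$$
where $\pi(t)$ is the Black–Scholes price of the put with maturity $t$ and unit spot and strike.

To apply Proposition 5.1, choose a $C^2$ function $g$ that equals $K-x$ on $(0,2K]$, is negative beyond $2K$, and is constant beyond $3K$. Then (20) holds. Since $\psi(x)=x$ and $\varphi(x)=x^{-a}$,
$$\lim_{\delta\downarrow0}\Pi^\delta(x)=\frac{x\wedge K}{4(1+a)}\Big(\frac K{x\vee K}\Big)^a.$$

### 6.3. Two mean-reverting diffusions.

For the Ornstein–Uhlenbeck process with $g(x)=e^x-K$, condition (20) holds because $X_t$ is Gaussian with bounded mean and variance. The limiting premium is the single term of (21) with $z=\log K$ and $|g'(z)|=K$.

For the logistic diffusion $dX_t=\mu X_t(a-X_t)\,dt+\sigma X_t\,dB_t$ with positive parameters, take $g(x)=x-K$. The function $\mathcal Ax^2+x^2$ is bounded above, so $\sup_t\mathbb E_xX_t^2<\infty$ and (20) holds. The limiting premium is the single term of (21) with $z=K$ and $|g'(z)|=1$.

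In these two models, $\psi$ and $\varphi$ are given by the parabolic cylinder and confluent hypergeometric functions of [5, §§6.3–6.4].

## References

[1] Bender, C., N. Dokuchaev. 2016. A first-order BSPDE for swing option pricing. *Math. Finance* **26** 461–491.

[2] Borodin, A. N., P. Salminen. 2002. *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, Basel.

[3] Boyarchenko, S. I., S. Z. Levendorskiĭ. 2002. Pricing of perpetual Bermudan options. *Quant. Finance* **2** 432–442.

[4] Broadie, M., P. Glasserman, S. Kou. 1997. A continuity correction for discrete barrier options. *Math. Finance* **7** 325–349.

[5] Carmona, R., S. Dayanik. 2008. Optimal multiple stopping of linear diffusions. *Math. Oper. Res.* **33** 446–460.

[6] Carmona, R., N. Touzi. 2008. Optimal multiple stopping and valuation of swing options. *Math. Finance* **18** 239–268.

[7] Chernoff, H. 1965. Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.* **36** 55–68.

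[8] Christensen, S., J. Lempa. 2015. Resolvent-techniques for multiple exercise problems. *Appl. Math. Optim.* **71**. arXiv:1309.7210.

[9] Darling, D. A., T. Liggett, H. M. Taylor. 1972. Optimal stopping for partial sums. *Ann. Math. Statist.* **43** 1363–1368.

[10] Dupuis, P., H. Wang. 2005. On the convergence from discrete to continuous time in an optimal stopping problem. *Ann. Appl. Probab.* **15** 1339–1366.

[11] Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[12] Jacod, J. 1998. Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 505–544.

[13] Jaillet, P., E. I. Ronn, S. Tompaidis. 2004. Valuation of commodity-based swing options. *Management Sci.* **50** 909–921.

[14] Leung, T., K. Yamazaki, H. Zhang. 2015. Optimal multiple stopping with negative discount rate and random refraction times under Lévy models. *SIAM J. Control Optim.* **53**. arXiv:1505.07313.

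[15] Long, M., H. Zhang. 2019. On the optimality of threshold type strategies in single and recursive optimal stopping under Lévy models. *Stochastic Process. Appl.* **129**. arXiv:1707.07797.

[16] Mordecki, E. 2002. Optimal stopping and perpetual options for Lévy processes. *Finance Stoch.* **6** 473–493.

[17] Protter, P. E. 2005. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, Berlin.

[18] Siegmund, D. 1979. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* **11** 701–719.

[19] Stone, C. 1965. On moment generating functions and renewal theory. *Ann. Math. Statist.* **36** 1298–1301.

[20] Surya, B. A. 2007. An approach for solving perpetual optimal stopping problems driven by Lévy processes. *Stochastics* **79** 337–361.
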